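# On the Information Capacity of Nonlinear Neural Networks: a Binary Hebbian Rule at the Shannon Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Hopfield networks with $n$ neurons in which $m$ independent unbiased patterns are written into symmetric binary synapses by a nonlinear Hebbian rule with synaptic function $G$. By counting, such a matrix holds at most $(1+o(1))n/2$ patterns. We construct one fixed function $G$ that reaches this bound: as $m\to\infty$, the matrix has entropy $(1-o(1))\min\{nm,\binom n2\}$. For $m\le n/2$, an exhaustive search retrieves the patterns jointly, with a vanishing fraction of errors, from cues with any fixed noise level below $1/2$. For $m/n\to\alpha\in(1/2,\infty)$, the matrix carries only $o(n)$ bits about any given pattern. Our function satisfies $E(NG(N))=0$, where $N$ is standard normal. This is the critical case left open by Mazza, and it is necessary: an almost everywhere continuous binary $G$ stores at most $(1-q_G^3/4+o(1))n/2$ patterns, where $q_G=E(NG(N))^2$.

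## 1 Introduction

A network of $n$ neurons is asked to memorize $m$ patterns $\xi^{(1)},\dots,\xi^{(m)}\in\{-1,+1\}^n$. We take all their components independent and uniform, and write $\Xi$ for the $n\times m$ matrix that has the patterns as columns. Up to a scale factor, the nonlinear Hebbian rule with synaptic function $G$ forms the matrix $W$ with entries

$$w_{ij}=G\Big(\frac1{\sqrt m}\sum_{c=1}^m\xi_i^{(c)}\xi_j^{(c)}\Big),\qquad i\ne j. \tag{1.1}$$

Each synapse sees only its own two neurons, sees each pattern once, and applies the same function. Hebb's rule is $G(y)=y$, and the clipped rule is $G=\mathrm{Sgn}$.

Patterns are usually recalled with the threshold dynamics $X\mapsto\mathrm{Sgn}(WX)$. A given pattern is then a fixed point up to $m\sim n/(2\ln n)$ for Hebb's rule, and up to $m\sim n/(\pi\ln n)$ for the clipped rule [1, 2]. For bounded smooth $G$ with $E(NG(N))>0$, Mazza [3] proved the lower bound

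$$\frac{n}{2\ln n}\,q_G,\qquad q_G:=\frac{E(NG(N))^2}{E(G(N)^2)}\le1, \tag{1.2}$$

where $N$ is standard normal. He also showed that even functions fail, and left open the general *critical case* $E(NG(N))=0$. If a few errors are tolerated, Hebb's rule has linear capacity [4], and the replica method predicts about $0.1n$ patterns for the clipped rule [5].

These numbers describe a learning rule together with one way of reading it. We ask how much the rule itself can store. Let $G$ take the values $\pm1$, so that $q_G=E(NG(N))^2$, and let $H$ denote entropy in bits. Define the *information capacity*

$$\alpha(G):=\sup\{\alpha:\ H(\Xi\mid W)=o(nm)\ \text{ whenever } m\to\infty,\ m\le\alpha n\}. \tag{1.3}$$

Since $H(\Xi\mid W)=nm-H(W)$ and $H(W)\le\binom n2$, we have $\alpha(G)\le1/2$. This Shannon limit binds every way of setting $\binom n2$ binary synapses, local or not.

Our main result (Theorem 2) is that the rule (1.1) attains the limit. There is a fixed $G$, with finitely many jumps on each bounded interval, such that

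$$H(W)=(1-o(1))\min\Big\{nm,\binom n2\Big\},\qquad m\to\infty. \tag{1.4}$$

In particular $\alpha(G)=1/2$. Conversely (Theorem 3), every almost everywhere continuous binary $G$ satisfies

$$\alpha(G)\le\frac12\Big(1-\frac{q_G^3}{4}\Big). \tag{1.5}$$

So the parameter that one maximizes in (1.2) must vanish if each synapse is to store a full bit. The result concerns information, not the threshold dynamics. Our $G$ is specially constructed and oscillates rapidly, and our decoder is an exhaustive search.

Recovery of the patterns from the weights was studied by Sussmann [6] for Hebb's rule with $m$ of order $n/\log n$, and by Goldt, Krzakala, Zdeborová and Brunel [7] for nonlinear noisy synapses at low rank. For $m$ proportional to $n$, it is a matrix factorization problem of extensive rank. With binary factors and Gaussian noise, the phase diagram of that problem has been predicted by non-rigorous methods [8, 9]. For a single neuron with known inputs, a symmetric output function can reach the counting bound [10]. We know of no earlier sharp threshold for (1.1) with binary synapses and unbiased patterns.

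We add the neurons one at a time. If the earlier neurons are treated as known, as in [10], a new row of $W$ carries at most $m$ bits. But (1.4) needs rows that carry up to $2m$ bits. The rest must come from what $W$ leaves uncertain about the earlier neurons. Theorem 1 shows that this uncertainty acts as Gaussian noise on the new row, even when the row is examined adaptively. The function $G$ is built to turn such noise into unbiased bits. A comparison argument then shows that no entropy is lost below the counting bound.

Several ideas are borrowed. They are decoupling by extra observations [11], the blowing-up lemma [12], conditional central limit theorems for a new measurement [13], and comparison principles for free energies [14]. Oscillating one-bit quantizers appear in [15]. The proof of (1.5) uses signed triangles, as in [16].

## 2 Preliminaries

Logarithms are to base 2, $I(\cdot\,;\cdot)$ is mutual information, and $h$ is the binary entropy function. We use the standard bounds

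$$1-b^2\le h\Big(\frac{1+b}2\Big)\le\min\Big\{\sqrt{1-b^2},\ 1-\frac{b^2}{2\ln2}\Big\}. \tag{2.1}$$

Functions are applied to vectors componentwise, and $T_wf(y):=E f(y+\sqrt wN)$.

**Adding a neuron.** Let $A$ consist of the first $k$ rows of $\Xi$, and let $W_k$ be the synaptic matrix of these $k$ neurons. We disclose the matrix $A^{(a)}$ of the first $a$ columns and call the other columns *hidden*. Put

$$V:=(W_k,A^{(a)}),\qquad d(k,a):=H(A\mid V)=k(m-a)-H(W_k\mid A^{(a)}).$$

Let $x\in\{-1,+1\}^m$ be the next row of $\Xi$, let $x^{(a)}$ be its first $a$ entries, and let $y:=Ax/\sqrt m$. The new synapses are $G(y)$, so

$$d(k+1,a)-d(k,a)=m-a-H(G(y)\mid V,x^{(a)}). \tag{2.2}$$

For a set $J$ of hidden columns, exchangeability gives

$$H(A_J\mid V)=d(k,a)-d(k,a+|J|). \tag{2.3}$$

The left side is a concave function of $|J|$. Hence $d(k,\cdot)$ is convex and nonincreasing.

We say that we are in the *regime* $(t,r,\sigma)$ if $m\to\infty$ along some sequence, $k/m\to t\in(0,\infty)$, $a/m\to r\le2/3$, and there is $\gamma>0$ such that, for large $m$,

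$$H(A_J\mid V)\ge\sigma k|J|\quad\text{for all hidden } J \text{ with } |J|\le\gamma m. \tag{2.4}$$

The quantity to be bounded from below is

$$\Gamma:=\liminf\ \frac1k\,H(G(y)\mid V,x^{(a)}).$$

**The synaptic function.** Let $\kappa:=10^{-4}$ and $p_j:=1/(1+\kappa j)$ for $j\ge0$. Define $0=R_0<R_1<\cdots$ by $P(|N|\ge R_j)=p_j$. The set $C_j:=\{R_j\le|y|<R_{j+1}\}$ has Gaussian mass $\pi_j\le\kappa p_j^2$. Put

$$\omega_j:=P(|N|\ge2R_j+2),\qquad \delta_j:=\min\{\zeta_0^2/20,\ \omega_{j+1}^{30},\ \kappa p_j^2\},\qquad\varepsilon_j:=2^{-j}\delta_j/6.$$

Here $\zeta_0>0$ is a small absolute constant, fixed in the proof of Lemma 3. Note that $3\sum_{l\ge j}\varepsilon_l\le\delta_j$.

We define $f_j:=G1_{C_j}$ by induction, and write

$$G_j:=f_0+\dots+f_{j-1},\qquad O_j:=(f_0,\dots,f_{j-1}),\qquad O_j':=(O_j,1_{C_j}).$$

Suppose that the step functions $f_0,\dots,f_{j-1}$ have been chosen. For $0<\tau<1$, let $Y'$ be centered normal with variance $1-\tau$, and let $Y=Y'+\sqrt\tau N$ with $N$ independent of $Y'$. As $O'_j$ has finitely many jumps, we can choose $\beta_j$, the reciprocal of an integer larger than 1, such that for all $\tau\le\beta_j$

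$$P(O_j'(Y)\ne O_j'(Y'))\le\varepsilon_j,\qquad H(O_j'(Y)\mid O_j'(Y'))\le\varepsilon_j. \tag{2.5}$$

Put $w_j:=\beta_j\kappa^2p_j^4/6$, and cut $[R_j,R_{j+1})$ into finitely many intervals of length at most $\varepsilon_j\sqrt{w_j}$.

The Hobby–Rice theorem [17] states that, given $l$ integrable functions on an interval, some $\pm1$-valued step function with at most $l$ jumps is orthogonal to all of them. On each of our intervals, let $G$ be such a function for $1$, $y\varphi(y)$ and $y^3\varphi(y)$, where $\varphi$ is the normal density. Set $G(-y)=-G(y)$ for $y>0$. This defines $f_j$. Its primitive is bounded by $\varepsilon_j\sqrt{w_j}$, so an integration by parts gives

$$\sup|T_wf_j|\le\varepsilon_j\qquad(w\ge w_j). \tag{2.6}$$

Summing, we get

$$\sup|T_w(G-G_j)|\le\delta_j\qquad(w\ge\kappa^2). \tag{2.7}$$

Let $K(\rho):=E(G(N)G(N'))$, where $N,N'$ are standard normal with correlation $\rho$. In terms of the normalized Hermite coefficients $g_l$ of $G$, we have $K(\rho)=\sum g_l^2\rho^l$. For $\rho\ge0$, we also have $K(\rho)=E(T_{1-\rho}G(U)^2)$, where $U$ is centered normal with variance $\rho$. By construction $g_l=0$ for even $l$, and $g_1=g_3=0$. So $K$ is odd and nondecreasing. Using (2.7) with $j=0$ for the second bound,

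$$K(\rho)\le\rho^5\quad(0\le\rho\le1),\qquad K(\cos\tfrac16)\le\tfrac14. \tag{2.8}$$

Except in Theorem 3 and the examples, $G$ is this function.

## 3 Entropy Estimates

Fix a regime $(t,r,\sigma)$. Split the hidden columns into blocks $J_1,\dots,J_B$ whose sizes differ by at most one, and write

$$y_i=y_i^0+\sum_{b=1}^Bz_{ib},\qquad z_{ib}:=\frac1{\sqrt m}\sum_{c\in J_b}A_{ic}x_c,\qquad Z_b:=(z_{ib})_{i\le k}.$$

The term $y_i^0$ is a function of $(V,x)$. The signs $A_{ic}x_c$ are independent and uniform. Hence the vectors $(y_i^0,z_{i1},\dots,z_{iB})$, $i\le k$, are i.i.d. and asymptotically normal, with independent coordinates of variances $r,(1-r)/B,\dots,(1-r)/B$.

A *reading scheme* declares some blocks open and the others closed. It assigns to each row $i$ a deterministic set $S_i$ of $\beta B$ closed blocks. A reader starts out knowing $V$, $x$ and the open $Z_b$, and visits the rows in the order $1,\dots,k$. At row $i$:

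1. From $y_i^0$ and the open entries of that row, the reader decides whether to *select* it. If not, nothing is read.
2. If the row is selected, the entries $z_{ib}$, $b\in S_i$, are read.
3. From $y_i^0$ and the entries of the selected row now known, the reader decides to read either all or none of its remaining entries.

Let $\mathcal P_i$ be what is known on arrival at row $i$, and let $\mu_i$ be the conditional law of $y_i$ given $\mathcal P_i$. Let $\chi_i$ be the indicator that row $i$ is selected, and let $I_b$ be the set of rows read in block $b$. Finally, let $D_w(\mu)$ be the Kolmogorov distance from $\mu$ to the set of convolutions $\nu*\mathcal N(0,w)$, where $\nu$ ranges over all probability laws.

**Theorem 1** *In the regime $(t,r,\sigma)$, let $0<u<\sigma$ and $B>1/\gamma$. Suppose that $P(|I_b|\le uk)\to1$ for every closed block $b$. If*

$$0<w<s^2\beta(1-r),\qquad s:=\frac{\sigma-u}{1-u},$$

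*then, for an absolute constant $C$,*

$$\limsup_{m\to\infty}\frac1k\sum_{i=1}^kE\big(\chi_iD_w(\mu_i)\big)\le\frac{C}{w^{3/2}\sqrt B}.$$

The Appendix contains the proof. In Lemmas 1–3, $o(1)$ refers to $m\to\infty$ followed by $B\to\infty$, with $\beta,u,w$ fixed.

**Lemma 1** *Under the assumptions of Theorem 1, let $f$ be a nonzero step function with finitely many jumps and values in $\{-1,0,1\}$. Put $F_i:=\chi_if(y_i)$. Then*

$$\frac1k\sum_iH(F_i\mid |F_i|,\mathcal P_i)\ge\frac1k\sum_iE|F_i|-\Delta-o(1),$$

*where $\Delta=\sup|T_wf|$. If every row is selected, one may take instead*

$$\Delta=E\,\frac{(T_wf(U))^2}{T_w|f|(U)},\qquad U\sim\mathcal N(0,1-w).$$

Proof: By (2.1), a selected row contributes at least $\mu_i|f|-(\mu_if)^2/\mu_i|f|$. The function $b^2/c$ is convex and uniformly continuous on $\{|b|\le c\le1\}$, and it is at most $|b|$. By Theorem 1 we may replace $\mu_i$ by a law $\nu_i*\mathcal N(0,w)$, at an average cost $o(1)$. This gives the first claim.

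For the second, let $\bar\nu$ be the mean of $\nu_i$ over $i$ and over the randomness. By convexity, the average loss is at most $\int (T_wf)^2/T_w|f|\,d\bar\nu+o(1)$. Now $\bar\nu*\mathcal N(0,w)$ approaches the unconditional law of $y_i$, which tends to $\mathcal N(0,1)$. Characteristic functions then show that $\bar\nu\to\mathcal N(0,1-w)$ weakly. The integrand is bounded and continuous. $\square$

The next lemma says that, once the slowly oscillating parts of $G$ are known, the faster parts still supply nearly unbiased bits.

**Lemma 2** *If $\sigma\ge3\kappa p_j^2$, then*

$$\liminf\ \frac1kH(G(y)\mid O_j(y),V,x)\ge p_j-\delta_j.$$

Proof: Close $\beta_jB$ blocks, open the others, and let every $S_i$ be the set of closed blocks. Let $y_i'$ be $y_i$ minus its closed entries, and select row $i$ when $y'_i\in C_j$. The pair $(y_i',y_i)$ converges in law to the pair $(Y',Y)$ of (2.5), with $\tau=\beta_j(1-r)$.

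The fraction of selected rows tends in probability to a limit that is at most $\pi_j+\varepsilon_j<u:=2\kappa p_j^2$. Also $s\ge\kappa p_j^2$, so Theorem 1 applies with $w=w_j$.

Take $F_i=\chi_if_j(y_i)$, which is determined by $\mathcal P_{i+1}$. By (2.5), $E|F_i|\ge\pi_j-\varepsilon_j-o(1)$ and $H(O_j'(y)\mid\mathcal P_1)\le(\varepsilon_j+o(1))k$. With Lemma 1 and (2.6),

$$\begin{aligned}H(f_j(y)\mid O_j'(y),V,x)&\ge H(F\mid\mathcal P_1)-H(O_j'(y)\mid\mathcal P_1)\\&\ge\sum_iH(F_i\mid\mathcal P_i)-(\varepsilon_j+o(1))k\ \ge\ (\pi_j-3\varepsilon_j-o(1))k.\end{aligned}$$

Since $f_j=1_{C_j}G$, and $(O_j',f_j)$ is equivalent to $O_{j+1}$,

$$H(G(y)\mid O_j(y),V,x)\ge H(f_j(y)\mid O_j'(y),V,x)+H(G(y)\mid O_{j+1}(y),V,x).$$

The hypothesis also holds for all larger indices. Iterate up to an index $l$, let $m\to\infty$, and then let $l\to\infty$. $\square$

Criticality enters in the next lemma, which makes the loss of entropy quadratic near $(r,\sigma)=(0,1)$.

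**Lemma 3** *If $\sigma\ge3\kappa$, $\zeta>0$ and $\zeta\ge\max\{r,1-\sigma\}$, then $\Gamma\ge1-\zeta^2/20$.*

Proof: Lemma 2 with $j=0$ gives $\Gamma\ge1-\zeta_0^2/20$. So we may assume $\zeta\le\zeta_0$, and we may replace $\sigma$ by $1-\zeta$.

Let $j$ be the largest index with $\omega_j\ge\zeta^{0.1}$. For small $\zeta_0$ it exists and $R_j\ge1$. Moreover $\delta_j\le\omega_{j+1}^{30}\le\zeta^3$.

Close all blocks, and split them into $M:=\lceil\zeta^{-0.45}\rceil$ equal groups. Select every row, and let $S_i$ consist of all groups except the one numbered $i$ modulo $M$. Let $y_i'$ be $y_i$ minus the entries in that group. Read these remaining entries if and only if $|y_i'|<R_j+1$.

The limiting variance of $y_i'$ exceeds $1/4$. So, with probability tending to one, each block has at least $(\omega_j/M-o(1))k$ unread rows, and $\omega_j/M\ge\zeta^{0.55}/2$. We can therefore take $u=1-\zeta^{0.55}/4$. This gives $s=1-4\zeta^{0.45}$, and $\beta=1-1/M$. Theorem 1 applies with

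$$w=1-\rho,\qquad\rho:=11\zeta^{0.45}.$$

Let $\tilde F_i:=G_j(y_i)$ if row $i$ is read entirely, and $\tilde F_i:=0$ otherwise. Then $\tilde F_i$ is determined by $\mathcal P_{i+1}$. It differs from $G_j(y_i)$ only if $|y_i-y_i'|>1$, which has probability at most $\eta+o(1)$, where $\eta:=2\exp(-M/2)$.

Because $\tilde F_i=|\tilde F_i|G(y_i)$, we have

$$H(G(y)\mid\tilde F_{<i},\mathcal P_1)\ge H(\tilde F_i\mid|\tilde F_i|,\mathcal P_i)+H(G(y)\mid\tilde F_{\le i},\mathcal P_1).$$

Summing over $i$,

$$H(G(y)\mid V,x)\ge\sum_iH(\tilde F_i\mid|\tilde F_i|,\mathcal P_i)+H(G(y)\mid\tilde F,V,x). \tag{3.1}$$

Now replace $\tilde F_i$ by $G_j(y_i)$. Conditioning on the indicator that they differ shows that this costs at most $\eta+h(\eta)+o(1)$ per row in the sum, and $h(\eta)+o(1)$ per row in the last term. Apply Lemma 1 with $f=G_j$ to the sum, and Lemma 2 to the last term. We obtain

$$\Gamma\ge(1-p_j-\Delta)+(p_j-\delta_j)-\eta-2h(\eta),$$

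where $\Delta$ is the second expression in Lemma 1, with $U\sim\mathcal N(0,\rho)$.

If $|U|\le1$, then $T_w|G_j|(U)\ge P(0<N<1)>1/4$. Hence (2.7) and (2.8) give

$$\Delta\le4E(T_wG_j(U)^2)+P(|U|>1)\le8\rho^5+8\delta_j^2+2\exp(-1/(2\rho)).$$

Thus $1-\Gamma\le C\zeta^{2.25}$ for an absolute constant $C$. None of the smallness conditions used so far involves $G$. We fix $\zeta_0$ so that they hold and $C\zeta_0^{1/4}\le1/20$. $\square$

When little is uncertain, we also use the entropy of $x$.

**Lemma 4** *If $0<\sigma<3\kappa$ and $r<1/2$, then*

$$\Gamma\ge\min\Big\{\frac{1-r}t,\frac12\Big\}+2\sqrt\sigma .$$

Proof: We first show that

$$\frac{1+K(1-v)}2\le2^{-2h(v)/3},\qquad0\le v\le1. \tag{3.2}$$

Let $c(\psi):=(1-K(\cos\psi))/2$. This is the probability that $G$ takes different values at two normal variables with correlation $\cos\psi$. It is nondecreasing on $[0,\pi]$. It is also subadditive, as one sees by rotating a planar normal vector (compare [18]). By (2.8), $c(1/6)\ge3/8$.

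Write $1-v=\cos\psi$. If $\psi\ge1/6$, the left side of (3.2) is at most $5/8<2^{-2/3}$. If $0<\psi<1/6$, then $c(\psi)\ge(3/8)/\lceil1/(6\psi)\rceil\ge9\psi/8$, while $h(v)\le2\sqrt v\le\sqrt2\,\psi$. So $c(\psi)\ge2h(v)/3$, and (3.2) follows from $1-c\le2^{-c}$.

Let $\Lambda$ be the set of the first $\lceil3k/4\rceil$ rows. Obtain $x'$ from $x$ by resampling its hidden coordinates. The probability that $x$ and $x'$ differ in exactly $v(m-a)$ places is at most $2^{-(m-a)(1-h(v))}$.

Given such $x,x'$, the rows of $A$ are independent. By the central limit theorem, each row gives the same synapse for $x$ and $x'$ with probability at most $(1+K(1-v))/2+o(1)$, uniformly in $v$. Here we used $a\le m/2$ and the monotonicity of $K$. Entropy is at least minus the logarithm of the collision probability, so (3.2) yields

$$H(G(y_\Lambda)\mid A,x^{(a)})\ge\min_v\Big\{(m-a)(1-h(v))+\frac k2h(v)\Big\}-o(m)\ge\min\Big\{m-a,\frac k2\Big\}-o(m).$$

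Let $j$ be the least index with $3\kappa p_j^2\le\sigma$. Then $j\ge1$ and $p_j\ge p_{j-1}/2\ge10\sqrt\sigma$. Given $O_j(y)$, only the entries with $|y_i|\ge R_j$ are unknown. Hence $H(G(y_\Lambda)\mid O_j(y))\le(3p_j/4+o(1))k$. Subtracting this from Lemma 2,

$$H(G(y_{\Lambda^c})\mid G(y_\Lambda),O_j(y),V,x)\ge(p_j/4-\delta_j-o(1))k\ge(2\sqrt\sigma-o(1))k.$$

Add the two bounds by the chain rule. $\square$

**Theorem 2** *For the function $G$ of Section 2, as $m\to\infty$ and uniformly in $n\ge2$,*

$$H(W)=(1-o(1))\min\Big\{nm,\binom n2\Big\}.$$

*Moreover, if $m/n\to\alpha\in(1/2,\infty)$, then $I(\xi^{(1)};W)=o(n)$.*

Proof: By (2.2) and (2.3), every subsequence of $m^{-2}d(\lfloor tm\rfloor,\lfloor rm\rfloor)$ has a further subsequence that converges uniformly on $[0,2]\times[0,1]$. Any limit $\Phi$ is Lipschitz, is convex and nonincreasing in $r$, and satisfies $0\le\Phi\le t(1-r)$. We claim that

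$$\Phi(t,r)\le t\,(1-r-t/2)_++tr^2. \tag{3.3}$$

Fix $\epsilon>0$ and a smooth function $L$ with $v_+\le L(v)\le v_++\epsilon$ and $0\le L'\le1$. Put

$$\Psi(t,r):=t\big(L(1-r-t/2)+r^2+\epsilon\big).$$

Suppose that $\Phi-\Psi$ has a positive maximum, at a point $(t,r)$. Then $t>0$ and $r^2<1-r$, so $r<2/3$. Let $\theta:=L'(1-r-t/2)$, and let $-t\sigma$ be the right derivative of $\Phi$ in $r$ at this point.

Maximality gives $-t\sigma\le\partial_r\Psi$. Convexity and $\Phi(t,1)=0$ give $\Phi(t,r)\le t\sigma$. Hence

$$\sigma\ge\theta-2r,\qquad\sigma>r^2. \tag{3.4}$$

Take $0<\sigma'<\sigma$. For some $\gamma>0$, we have $\Phi(t',r)-\Phi(t',r+\gamma)>\sigma't'\gamma$ for all $t'$ near $t$. By (2.3), the regime $(t',r,\sigma')$ then holds along our subsequence, with $\gamma/2$ in (2.4). So Lemma 3 or Lemma 4 applies at every such $t'$.

Insert the resulting bound in (2.2), sum over $t-\lambda\le k/m\le t$, and use Fatou's lemma. Then let $\lambda\downarrow0$ and $\sigma'\uparrow\sigma$. We get

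$$\limsup_{\lambda\downarrow0}\frac{\Phi(t,r)-\Phi(t-\lambda,r)}\lambda\le1-r-t\Gamma_0, \tag{3.5}$$

where

$$\Gamma_0:=\begin{cases}1-(1-\theta+2r)^2/20&\text{if }\sigma>3\kappa,\\[2pt] \min\{(1-r)/t,\,1/2\}+2\sqrt\sigma&\text{if }\sigma\le3\kappa.\end{cases}$$

In the first case we used $1-\theta+2r\ge\max\{r,1-\sigma\}$. In the second we used $r<\sqrt\sigma<1/2$. Both follow from (3.4).

By maximality, the left side of (3.5) is at least

$$\partial_t\Psi\ge(1-r-t/2)_+-t\theta/2+r^2+\epsilon.$$

As $t\le2$, it follows that

$$\Gamma_0<\min\Big\{\frac{1-r}t,\frac12\Big\}+\frac\theta2-\frac{r^2}2. \tag{3.6}$$

In the first case, $\Gamma_0\ge1-(1-\theta)^2/10-2r^2/5\ge(1+\theta-r^2)/2$, which contradicts (3.6). In the second, (3.4) gives $\theta/2\le\sigma/2+r\le2\sqrt\sigma$, which also contradicts (3.6). So $\Phi\le\Psi$, and letting $\epsilon\to0$ proves (3.3).

Taking $(t,r)=(2,0)$ gives $d(2m,0)=o(m^2)$, which is the first assertion for $n=2m$. For $n\ge2m$, cover the neurons by $\lceil n/2m\rceil$ sets of size $2m$. This gives $H(\Xi\mid W)\le\lceil n/2m\rceil\,d(2m,0)=o(nm)$. For $n\le2m$, use Shearer's inequality, which for an exchangeable array says that

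$$H(W_n)\Big/\binom n2\ \text{ is nonincreasing in } n. \tag{3.7}$$

Finally, let $n/m\to t\in(0,2)$, $0<r<1-t/2$ and $a=\lfloor rm\rfloor$. By (3.3), $H(W\mid A^{(a)})\ge(t^2/2-tr^2-o(1))m^2$. The columns are independent, so

$$a\,I(\xi^{(1)};W)\le I(A^{(a)};W)\le(tr^2+o(1))m^2.$$

Divide by $a$ and let $r\to0$. $\square$

**Corollary 1** *Let $G$ be as in Theorem 2, and let $m\to\infty$ with $m\le n/2$. Fix $\rho<1/2$, and obtain cues $\tilde\Xi$ by flipping each entry of $\Xi$ independently with probability $\rho$. Among the pattern matrices that produce $W$, let $\hat\Xi$ be one nearest to $\tilde\Xi$ in Hamming distance. Then the fraction of entries in which $\hat\Xi$ and $\Xi$ differ tends to zero in probability.*

Proof: Given $W$, the matrix $\Xi$ is uniform on the set of matrices that produce $W$. By Theorem 2 and Markov's inequality, this set has $2^{o(nm)}$ elements with probability tending to one. A fixed matrix at distance at least $\epsilon nm$ from $\Xi$ is as close to $\tilde\Xi$ as $\Xi$ is, or closer, with probability at most $(4\rho(1-\rho))^{\epsilon nm/2}$. Apply the union bound. $\square$

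The same count shows that $W$ and $o(nm)$ additional bits determine $\Xi$ exactly, with probability tending to one.

The constant $1/2$ in Corollary 1 cannot be raised by any rule with symmetric binary synapses. Indeed $H(\Xi\mid W,\tilde\Xi)\ge nm\,h(\rho)-\binom n2$. So for $m\ge(1+\epsilon)n/2$ and $\rho$ near $1/2$, Fano's inequality forces a positive fraction of errors.

We now show that criticality is necessary.

**Theorem 3** *Let $G:\mathbb R\to\{-1,+1\}$ be continuous almost everywhere. As $m\to\infty$ with $n\ge2m$,*

$$H(W)\le\Big(1-\frac{q_G^3}4+o(1)\Big)\binom n2.$$

*In particular (1.5) holds.*

Proof: By (3.7) we may take $n=2m$. For $S\subset\{1,\dots,m\}$ put $\xi_i^S:=\prod_{c\in S}\xi_i^{(c)}$, and expand

$$w_{ij}=\sum_S\lambda_{|S|}\,\xi_i^S\xi_j^S,\qquad\sum_l\binom ml\lambda_l^2=1.$$

By the central limit theorem, $\sqrt m\,\lambda_1\to g:=E(NG(N))$. Flipping one bit of row $i$ changes $w_{ij}$ with probability $\sum_S\lambda_{|S|}^2|S|/m$. This probability tends to zero, so $m\lambda_{m-1}^2\to0$. For $2\le l\le m-2$ we have $|\lambda_l|=O(1/m)$. Let $\sum'$ omit the empty set and the full set. Then

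$$\sum\nolimits'\lambda_{|S|}^3=\frac{g^3+o(1)}{\sqrt m},\qquad\sum\nolimits'\lambda_{|S|}^4\le\frac1m.$$

Disclose the $n$ parities $\prod_c\xi_i^{(c)}$, at a cost of $n$ bits. Then $w_{ij}$ determines $\tilde w_{ij}:=\sum'\lambda_{|S|}\xi_i^S\xi_j^S$. Reveal the synapses $w_{ij}$, $i<j$, in lexicographic order. When $w_{ij}$ is reached, $Q:=\sum_{l<i}\tilde w_{li}\tilde w_{lj}$ is known, and

$$E(w_{ij}Q)=(i-1)\sum\nolimits'\lambda_{|S|}^3,\qquad E(Q^2)\le(i-1)+\frac{(i-1)^2}m.$$

By Cauchy–Schwarz,

$$E\big(E(w_{ij}\mid Q)^2\big)\ge(q_G^3+o(1))\frac{i-1}{m+i-1}.$$

By (2.1), the average loss of entropy per synapse is therefore at least

$$\frac{q_G^3}{2\ln2}\int_0^12(1-v)\frac{2v}{1+2v}\,dv-o(1)=\frac{2-\frac32\ln3}{2\ln2}\,q_G^3-o(1).$$

The last constant exceeds $1/4$. $\square$

**Example 1** For the clipped rule $q_G=2/\pi$, so $\alpha(\mathrm{Sgn})<0.47$.

**Example 2** Keep the function of Section 2 on $|y|<R_j$, and use $\mathrm{Sgn}$ elsewhere. The new function has finitely many jumps and $E(NG(N))>0$. Each synapse changes with probability at most $p_j+o(1)$. So if $p_j\le1/2$ and $n\le2m$, then $H(W)\ge(1-h(p_j)-o(1))\binom n2$. Thus finite step functions with $q_G>0$ come arbitrarily close to one bit per synapse at $n=2m$, although by Theorem 3 none of them reaches it.

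**Remark 1** The proof gives no useful rate of convergence and no efficient decoder. We have not shown that $W$ alone determines the patterns exactly up to order and signs. Nor have we characterized the critical functions for which $\alpha(G)=1/2$.

## 4 Appendix

Two lemmas precede the proof of Theorem 1. The first says that the uncertainty in (2.4) is shared by all large sets of rows, even sets chosen after seeing $A$.

**Lemma 5** *In the regime $(t,r,\sigma)$, let $J$ be hidden with $|J|\le\gamma m$, and let $u,s$ be as in Theorem 1. Let $I'\subset I\subset\{1,\dots,k\}$ be random sets, depending on $A$ in any way, with $|I|\le uk$. Then*

$$H(A_{I'\times J}\mid V,I,I',A_{(I\setminus I')\times J})\ge s|J|\,E|I'|-o(m^2).$$

Proof: Let $c_i$ be the entropy of $A_{\{i\}\times J}$ given $V$ and the preceding rows of $A_J$. By exchangeability, $c_i$ is nonincreasing. Also $c_i\le|J|$ and $\sum c_i\ge\sigma k|J|$. Hence $c_i\ge s|J|$ for $i\le uk$.

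For deterministic $I,I'$, write $X=A_{I'\times J}$ and $X^*=(V,A_{(I\setminus I')\times J})$. By exchangeability again,

$$H(X\mid X^*)\ge s|I'||J|. \tag{4.1}$$

Fix $\epsilon>0$. We claim that for large $m$, for all such deterministic sets, and for every list $\mathcal L(X^*)$ of at most $2^{s|I'||J|-\epsilon m^2}$ arrays,

$$P(X\in\mathcal L(X^*))\le8^{-k}. \tag{4.2}$$

Suppose not. Choose $C$ such that the operator norm satisfies $P(\|A\|>C\sqrt m)\le8^{-k}/2$. Let $\mathcal E$ be the set of matrices that satisfy both the event in (4.2) and $\|A\|\le C\sqrt m$. Then $P(\mathcal E)\ge8^{-k}/2$.

By concentration on the cube, with probability $1-o(1)$ the matrix $A$ is within Hamming distance $m^{7/4}$ of some $A'\in\mathcal E$. We may also assume $\|A\|\le C\sqrt m$. Then, in Frobenius norm,

$$m^{-1}\|AA^{T}-A'A'^{T}\|_F^2\le16C^2m^{7/4}.$$

So all but $o(m^2)$ entries of $AA^T/\sqrt m$ and $A'A'^T/\sqrt m$ differ by less than $m^{-1/10}$. The jumps of $G$ form a closed null set. By the central limit theorem and Markov's inequality, with probability $1-o(1)$ only $o(m^2)$ entries of $AA^T/\sqrt m$ lie within $m^{-1/10}$ of a jump. Hence the synaptic matrices of $A$ and $A'$ differ in $o(m^2)$ places.

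Take the union of the lists over all data within Hamming distance $o(m^2)$ of $X^*$, and add all arrays within distance $m^{7/4}$ of their members. The new list is a function of $X^*$. It has at most $2^{s|I'||J|-\epsilon m^2+o(m^2)}$ elements, and it contains $X$ with probability $1-o(1)$. This contradicts (4.1) and proves (4.2).

Now let $I,I'$ be random. For each of their at most $3^k$ values, apply (4.2) to the list of arrays whose conditional probability, given that value and $X^*$, is at least $2^{-s|I'||J|+\epsilon m^2}$. With probability at least $1-(3/8)^k$, minus the logarithm of the conditional probability of the true array exceeds $s|I'||J|-\epsilon m^2$. This quantity is always nonnegative. Take expectations and let $\epsilon\to0$. $\square$

**Lemma 6** *Let $X$ be a random vector in $\{-1,+1\}^l$ with covariance matrix $\Sigma$, and let $x$ be uniform in $\{-1,+1\}^l$. Then, for $\lambda>0$,*

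$$P\big(x^T\Sigma x\le H(X)^2/l-\lambda\big)\le\exp(-\lambda/2).$$

Proof: Let $d_c\le1$ be the residual variance in the linear regression of $X_c$ on $X_1,\dots,X_{c-1}$. Then $d_c\ge E\,\mathrm{Var}(X_c\mid X_{<c})$. By (2.1) and Jensen's inequality, $H(X)\le\sum\sqrt{d_c}$. So $\sum d_c\ge H(X)^2/l$.

Gram–Schmidt orthogonalization gives $x^T\Sigma x=\sum d_c(x_c+b_c)^2$, where $b_c$ depends only on $x_{c+1},\dots,x_l$. Integrate over $x_1,x_2,\dots$ in turn, using $\cosh(d_cb_c)\le\exp(d_cb_c^2/2)$. This gives

$$E\exp\Big(\tfrac12\sum d_c-\tfrac12x^T\Sigma x\Big)\le1.$$

Apply Markov's inequality. $\square$

**Proof of Theorem 1**

Here $B$ is fixed and $m\to\infty$. Write $Z_{-b}$ for the family of all $Z_{b'}$ with $b'\ne b$.

*Step 1: decoupling the blocks.* Let $\Omega_1,\Omega_2,\dots$ be copies of $(x,Z_1,\dots,Z_B)$, formed with the same $A$ and with fresh independent vectors $x$. By exchangeability,

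$$I(\Omega_{p+1};\Omega_{p+2}\mid V,\Omega_{\le p})=H(\Omega_{p+1}\mid V,\Omega_{\le p})-H(\Omega_{p+2}\mid V,\Omega_{\le p+1}).$$

These terms telescope, and $H(\Omega_1)=O(m\log m)$. So one of them, with $p\le\sqrt m$, is $o(m)$. Put $\Pi:=\Omega_{\le p}$ for this $p$. Then $H(\Pi)=o(m^2)$.

Given $(A,\Pi)$, the pair $(x_{J_b},Z_b)$ is independent of $(x_{J_b^c},Z_{-b})$. So the two pairs are distributed as if taken from two different copies. Hence

$$I(Z_b;Z_{-b}\mid V,\Pi,x)=o(m)\qquad\text{for every } b. \tag{4.3}$$

We add $\Pi$ to the reader's initial knowledge. It suffices to prove the theorem in this setting, because $D_w$ is convex and $\chi_i$ is known without $\Pi$.

Follow the mutual information between $Z_b$ and $Z_{-b}$, conditional on what has been read, as the entries are read one at a time. The position of the next entry is always determined by what is already known. Reading an entry $z$ of block $b$ lowers this quantity, in expectation, by the conditional mutual information between $z$ and $Z_{-b}$. Reading an entry of another block does not raise it in expectation. By (4.3), the expected sum of these decrements, over all entries read and all $b$, is $o(m)$.

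Consider a selected row $i$. List $z_{ib}$, $b\in S_i$, as $u_1,\dots,u_l$ in the order of reading, and let $u_{l+1}:=y_i-\sum_{c\le l}u_c$. Conditionally on $\mathcal P_i$, the number $I(u_c;u_{>c}\mid u_{<c})$ is at most the corresponding decrement. The chain rule gives

$$I(u_c;u_{>c})\le I(u_{\le c};u_{>c})\le\sum_{c'\le c}I(u_{c'};u_{>c'}\mid u_{<c'}).$$

The relative entropy of the law of $(u_1,\dots,u_{l+1})$ with respect to the product of its marginals equals $\sum_cI(u_c;u_{>c})$. It is thus at most $B$ times the sum of the decrements in row $i$. By Pinsker's inequality, on average over $i$ and the randomness, these variables are independent given $\mathcal P_i$, up to $o(1)$ in total variation.

*Step 2: the conditional variances.* Choose $0<s'<s$ with $w<s'^2\beta(1-r)$. Fix a closed block $b$. Put $J=J_b$ and $\Theta:=(\Pi,x_{J^c},Z_{-b})$, so that $H(\Theta)=o(m^2)$.

The decision to read $z_{ib}$ never uses an entry of block $b$. So $I_b$ is a function of $(V,\Theta)$. Let $I:=I_b$ if $|I_b|\le uk$, and $I:=\emptyset$ otherwise. Put

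$$\mathcal G_i:=\big(V,\Theta,A_{(I_b\cap\{1,\dots,i-1\})\times J}\big).$$

Let $I'$ be the set of $i\in I$ for which the conditional law of $A_{\{i\}\times J}$ given $\mathcal G_i$ has entropy at most $s'|J|$. The event $\{i\in I'\}$ is determined by $\mathcal G_i$.

Given $V,\Theta,I,I'$ and $A_{(I\setminus I')\times J}$, the product of these conditional laws over $i\in I'$ defines a probability on $A_{I'\times J}$. Gibbs' inequality therefore gives

$$H(A_{I'\times J}\mid V,\Theta,I,I',A_{(I\setminus I')\times J})\le s'|J|\,E|I'|.$$

By Lemma 5 and $H(\Theta)=o(m^2)$, the left side is at least $s|J|\,E|I'|-o(m^2)$. Hence $E|I'|=o(k)$.

The vector $x_J$ is uniform and independent of $(A,\Theta)$. Apply Lemma 6 with $\lambda=\sqrt m$, conditionally on $\mathcal G_i$. For all $i\in I_b$ outside a set of expected size $o(k)$, we get

$$\mathrm{Var}(z_{ib}\mid\mathcal G_i,x_J)\ge\frac{s'^2|J|-\sqrt m}{m}=\frac{s'^2(1-r)}B-o(1).$$

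The pair $(\mathcal G_i,x_J)$ determines $\mathcal P_i$. So

$$\mathrm{Var}(z_{ib}\mid\mathcal P_i)\ge E\big(\mathrm{Var}(z_{ib}\mid\mathcal G_i,x_J)\mid\mathcal P_i\big).$$

A selected row belongs to $I_b$ for every $b\in S_i$, and its selection is determined by $\mathcal P_i$. Summing over the $\beta B$ blocks and using Markov's inequality, we find that

$$\sum_{b\in S_i}\mathrm{Var}(z_{ib}\mid\mathcal P_i)\ge w \tag{4.4}$$

for all selected rows outside a set of expected size $o(k)$.

*Step 3: conclusion.* By Step 1, we may replace $u_1,\dots,u_{l+1}$ by conditionally independent variables with the same marginals. On the event (4.4), the Berry–Esseen theorem compares $u_1+\dots+u_l$ with a normal law of variance at least $w$. The Kolmogorov distance between them is at most

$$Cw^{-3/2}\sum_{b\in S_i}E(|z_{ib}|^3\mid\mathcal P_i).$$

Adding the independent variable $u_{l+1}$ does not increase this distance, and it turns the normal law into one of the form $\nu*\mathcal N(0,w)$. Finally, $E|z_{ib}|^3\le(3|J_b|^2/m^2)^{3/4}=O(B^{-3/2})$. Taking expectations and averaging over $i$ proves the theorem. $\square$
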